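# Why Does the Information Bottleneck Bound Hold? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi, Deng, Ji and Huang (2023) bound the generalization gap of a deep network by the information that a hidden layer keeps about the input and the information that its encoder keeps about the training set. Their proof passes through eight lemmas. We give a complete proof in about a page, with McDiarmid's inequality as the only concentration result cited. The passage from a fixed encoder to a learned one reduces to $\min(a,b)\le a^{1-\lambda}b^{\lambda}$, and nonnegativity of the loss replaces a four-term decomposition of the gap. The resulting bound is slightly sharper. We also correct the base of a logarithm in one published constant and show by example that a correction is necessary.

## 1 Introduction

The information bottleneck (Tishby et al., 1999) favors a representation $Z=\phi(X)$ that predicts the label $Y$ and forgets as much as possible about the input $X$. Shwartz-Ziv et al. (2019) conjectured that a small value of $I(X;Z)$ forces a small generalization gap. Hafez-Kolahi et al. (2020) showed that this fails when the encoder $\phi$ is fitted to the training data.

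Kawaguchi et al. (2023) repaired the conjecture by also charging for the dependence of the encoder on the training set $S$. Their main theorem says that, with high probability and at all hidden layers $l$ at once, the gap is

$$
\tilde{\mathcal O}\left(\sqrt{\frac{I(X;Z_l^s|Y)+I(\phi_l^S;S)+1}{n}}\right),
$$

with explicit constants. Their proof builds and counts a typical set of representations, splits the gap into four terms, and bounds two of them with a multinomial inequality. It then builds and counts a typical set of encoders, makes the estimates uniform over that set, and conditions on the learned encoder falling inside it. This paper asks:

> *How much of this machinery does the bound need?*

Our ***first contribution*** is a proof that needs little of it (Theorem 2). It has no typical set of encoders, no counting lemma, no conditioning on the output of the algorithm, and no four-term decomposition. The output layer, which originally required a second argument, is covered by the same line as the other layers.

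Our ***second contribution*** concerns the constants. The term involving the maximum training loss disappears, and so does an additive confidence term. One published constant mixes bits and nats, which makes the literal inequality false (Appendix A), so we state it in bits throughout.

## 2 Preliminaries

We work in the setting of Kawaguchi et al. (2023, Section 2 and Appendix E.1).

**Notation.** Let $s=((x_i,y_i))_{i=1}^n$ consist of i.i.d. copies of $(X,Y)\in\mathcal X\times\mathcal Y$. We write $S$ for the training set viewed as a random variable. The loss $\ell$ is bounded and nonnegative. For a model $f$, put

$$
\Delta(f,s)=\mathbb E[\ell(f(X),Y)]-\frac1n\sum_{i=1}^n\ell(f(x_i),y_i),\qquad \mathcal R(f)=\sup_{x,y}\ell(f(x),y).
$$

A possibly randomized algorithm returns a network $f^s$. At each layer $l\in[D+1]$ it factors as $f^s=g_l^s\circ\phi_l^s$, with encoder $\phi_l^s\in\mathcal M_l$ and decoder $g_l^s$. The last decoder $g_{D+1}^s$ is the identity. Write

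$$
Z_l^s=\phi_l^s(X),\qquad \Delta(s)=\Delta(f^s,s),\qquad \mathcal L(f^s)=\max_i\ell(f^s(x_i),y_i).
$$

Information is measured in bits, and $\log=\log_2$. Quantities involving $Z_l^s$ are computed with the trained encoder held fixed.

**Presumption.** The sets $\mathcal X$, $\mathcal Y$ and $\mathcal M_l$ are finite. Given $Y=y$, the input is $X=\chi(y,\Xi_y)$, where the nuisance vector $\Xi_y$ has $m$ independent coordinates. Independence is implicit in the original paper, which applies McDiarmid's inequality to $\Xi_y$. Every distribution on $\mathcal X\times\mathcal Y$ has such a description with $m=1$.

**Constants of a representation.** Consider an encoder $\phi$, a decoder $g$ and a number $\gamma\in(0,\sqrt n]$. Let $Z=\phi(X)$ and $w_y=\mathbb P(Y=y)$. Let $p_y$ be the law of $Z$ given $Y=y$, and let $H_y$ be its entropy. The sensitivity $c_y(\phi)$ is a bound on the change in $\log p_y(\phi(\chi(y,\xi)))$ when one coordinate of $\xi$ is altered. Define

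$$
\epsilon_y=c_y(\phi)\sqrt{\frac{m\ln(\sqrt n/\gamma)}{2}},\qquad A_y=\{z:-\log p_y(z)\le H_y+\epsilon_y\},
$$

$$
G_2=\sum_y w_y\epsilon_y+H(Z|X,Y),\qquad G_3=\max_y\sum_{z\in A_y}\ell(g(z),y)\sqrt{2|\mathcal Y|\,p_y(z)}.
$$

We write $G_2^l$ and $G_3^l$ for their values at $(\phi_l^s,g_l^s,\gamma_l)$. The condition $\gamma\le\sqrt n$ only ensures that $\epsilon_y$ is defined.

**Constants of an algorithm.** Fix a nonempty set of layers $\mathcal D\subseteq[D+1]$, a level $\delta\in(0,1)$, and numbers $\lambda_l>0$. Let $\pi_l$ be the law of $\phi_l^S$. Sums over $\phi$ run over its support. Define

$$
C_l=2^{-\lambda_lH(\phi_l^S)}\sum_\phi\pi_l(\phi)^{1-\lambda_l},\qquad G_4^l=\frac1{\lambda_l}\log\frac{C_l|\mathcal D|}{\delta}+H(\phi_l^S|S).\tag{1}
$$

The published version of (1) has $e$ and $\ln$ in place of $2$ and $\log$; see Appendix A. The remaining constants are as published:

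$$
\begin{aligned}
\widehat{\mathcal G}_2^l&=(G_2^l+G_4^l)\ln2+\ln(4|\mathcal Y||\mathcal D|/\delta),\\
\check{\mathcal G}_2^l&=G_4^l\ln2+\ln(2/\delta),\\
\zeta&=\big(I(\phi_l^S;S)+G_4^l\big)\ln2+\ln(2|\mathcal D|),\\
G_1^l(\zeta)&=\frac{\mathcal L(f^s)\sqrt{2\gamma_l|\mathcal Y|}}{n^{1/4}}\sqrt{\zeta+\ln(2|\mathcal Y|/\delta)}+\gamma_l\mathcal R(f^s).
\end{aligned}
$$

## 3 Main Results

We first treat an encoder chosen before the data are seen, and then a trained one. Both proofs are given in full in Section 5.

### 3.1 Encoder fixed in advance

**Theorem 1.** *Fix an encoder $\phi$, a number $\gamma\in(0,\sqrt n]$ and $t\ge0$. With probability at least $1-e^{-t}$ over $s$, every decoder $g$ satisfies*

$$
\Delta(g\circ\phi,s)\le G_3\sqrt{\frac{\big(I(X;Z|Y)+G_2\big)\ln2+\ln|\mathcal Y|+t}{n}}+\frac{\gamma\,\mathcal R(g\circ\phi)}{\sqrt n}.\tag{2}
$$

**Explanation of Theorem 1.** One event serves all decoders, so the decoder may depend on $s$ in any way. Taking $t=\ln(1/\delta)$ gives Theorem 1 of Kawaguchi et al. without its training-loss term, and with $\ln(|\mathcal Y|/\delta)$ in place of $\ln(2|\mathcal Y|/\delta)$.

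### 3.2 Encoder fitted to the training data

For $l\le D$, let $U_l(t)$ be the right side of (2) at $(\phi_l^s,g_l^s,\gamma_l)$. Let $U_{D+1}(t)=\mathcal R(f^s)\sqrt{t/(2n)}$. Since $I(\phi_l^S;S)+H(\phi_l^S|S)=H(\phi_l^S)$, the Shannon entropy cancels when we add $I(\phi_l^S;S)$ to $G_4^l$:

$$
t_l:=\big(I(\phi_l^S;S)+G_4^l\big)\ln2=\frac1{\lambda_l}\ln\Big(\frac{|\mathcal D|}{\delta}\sum_\phi\pi_l(\phi)^{1-\lambda_l}\Big).\tag{3}
$$

This number is positive and does not depend on $s$.

**Theorem 2 (Main Theorem).** *Let $\gamma_l\in(0,\sqrt n]$ and $\lambda_l\in(0,1]$ for all $l\in\mathcal D$. With probability at least $1-\delta$,*

$$
\Delta(s)\le\min_{l\in\mathcal D}U_l(t_l)\le\min_{l\in\mathcal D}Q_l,\tag{4}
$$

*where*

$$
Q_l=\begin{cases}
G_3^l\sqrt{\dfrac{\big(I(X;Z_l^s|Y)+I(\phi_l^S;S)\big)\ln2+\widehat{\mathcal G}_2^l}{n}}+\dfrac{G_1^l(\zeta)}{\sqrt n},& l\le D,\\[3ex]
\mathcal R(f^s)\sqrt{\dfrac{I(\phi_l^S;S)\ln2+\check{\mathcal G}_2^l}{2n}},& l=D+1.
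\end{cases}
$$

*As $n\to\infty$, the factors $G_3^l$, $\widehat{\mathcal G}_2^l$ and $\check{\mathcal G}_2^l$ are $\tilde{\mathcal O}(1)$, and $G_1^l(\zeta)=\tilde{\mathcal O}\big(\sqrt{I(\phi_l^S;S)+1}\big)$.*

**Explanation of Theorem 2.** The inequality $\Delta(s)\le\min_lQ_l$, with these orders of growth, is the main theorem of Kawaguchi et al. The middle term of (4) shows why it holds. Training the encoder amounts to using the fixed-encoder bound at level $t_l$. By (3), this level is the Rényi entropy of order $1-\lambda_l$ of the encoder, in nats, plus $\lambda_l^{-1}\ln(|\mathcal D|/\delta)$.

## 4 Extensions

The original paper also allows $\lambda_l>1$, parameterized encoders and stochastic encoders. We cover these cases here.

### 4.1 Exponents larger than one

For $\lambda_l>1$ the stated orders of growth can fail. If some encoder has positive probability that is exponentially small in $n$, then $G_4^l$ grows linearly in $n$. The inequality itself reduces to the case $\lambda_l=1$.

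**Corollary 1.** *Let the $\lambda_l>0$ be arbitrary. If $D+1\in\mathcal D$, $\lambda_{D+1}>1$ and $|\mathcal D|\ge3$, replace $\ln(2/\delta)$ in $\check{\mathcal G}_2^{D+1}$ by $\ln(|\mathcal D|/\delta)$. Otherwise leave all constants unchanged. Then $\Delta(s)\le\min_{l\in\mathcal D}Q_l$ with probability at least $1-\delta$.*

We do not claim the printed term $\ln(2/\delta)$ in the exceptional case, and the original argument does not give it either. Its union bound over layers produces the larger term $\ln(2|\mathcal D|/\delta)$, from which the factor $|\mathcal D|$ was dropped in print.

### 4.2 Parameterized and stochastic encoders

If the encoder is determined by a finite-valued parameter $\theta_l^S$, Theorem 2 holds with $\theta_l^S$ in place of $\phi_l^S$. One simply sums over parameter values in (9) below.

For a stochastic encoder with finitely many outputs, we follow the original paper and attach the noise to the input. It then counts among the nuisance coordinates and in the supremum defining $\mathcal R$. The proofs are unchanged, because they use only three properties of a fixed encoder: the pairs $(y_i,z_i)$ of labels and representations are i.i.d., the sensitivity bound holds, and $H(Z|Y)=I(X;Z|Y)+H(Z|X,Y)$.

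## 5 Proofs

We use two classical tail bounds, valid for all $u\ge0$.

*McDiarmid's inequality* (McDiarmid, 1989). If $F$ is a function of $k$ independent random variables, and altering any one of them changes $F$ by at most $c$, then

$$
\mathbb P\big(F-\mathbb EF>c\sqrt{ku/2}\big)\le e^{-u}.\tag{5}
$$

*The binomial lower tail.* If $\hat p$ is the frequency of an event of probability $p$ in $n$ independent trials, then

$$
\mathbb P\big(p-\hat p>\sqrt{2pu/n}\big)\le e^{-u}.\tag{6}
$$

This is trivial if $pu=0$. Otherwise, for $\theta>0$,

$$
\mathbb E\,e^{\theta n(p-\hat p)}=e^{\theta np}(1-p+pe^{-\theta})^n\le e^{np(\theta-1+e^{-\theta})}\le e^{np\theta^2/2},
$$

and Markov's inequality with $\theta=\sqrt{2u/(np)}$ gives (6).

### 5.1 Proof of Theorem 1

For $y\in\mathcal Y$ and $z\in\phi(\mathcal X)$, let $P_{yz}=w_yp_y(z)$ be the probability of the cell $\{Y=y,Z=z\}$, and let $\hat P_{yz}$ be its frequency in $s$. Call the cell *typical* if $z\in A_y$.

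**Step 1.** The variable $-\log p_y(\phi(\chi(y,\Xi_y)))$ has mean $H_y$. By (5) with $u=\ln(\sqrt n/\gamma)$, it exceeds $H_y+\epsilon_y$ with probability at most $\gamma/\sqrt n$. Averaging over $y$, the atypical cells have total probability at most $\gamma/\sqrt n$.

**Step 2.** Put $u_y=(H_y+\epsilon_y)\ln2+\ln|\mathcal Y|+t$. By (6) and the definition of $A_y$, a typical cell violates

$$
P_{yz}-\hat P_{yz}\le\sqrt{2P_{yz}u_y/n}\tag{7}
$$

with probability at most $e^{-u_y}\le e^{-t}p_y(z)/|\mathcal Y|$. These bounds sum to at most $e^{-t}$. So with probability at least $1-e^{-t}$, every typical cell satisfies (7). This event does not involve the decoder.

**Step 3.** On this event, take any $g$ and write

$$
\Delta(g\circ\phi,s)=\sum_{y,z}\ell(g(z),y)\,(P_{yz}-\hat P_{yz}).
$$

Since $\ell\ge0$ and $\hat P_{yz}\ge0$, Step 1 shows that the atypical cells contribute at most $\gamma\mathcal R(g\circ\phi)/\sqrt n$. By (7), the definition of $G_3$ and the Cauchy–Schwarz inequality, the typical cells contribute at most

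$$
\sum_y\sqrt{\frac{w_yu_y}{n}}\sum_{z\in A_y}\ell(g(z),y)\sqrt{2p_y(z)}
\le\frac{G_3}{\sqrt{|\mathcal Y|}}\sum_y\sqrt{\frac{w_yu_y}{n}}
\le G_3\sqrt{\frac{\sum_yw_yu_y}{n}}.\tag{8}
$$

Finally, $\sum_yw_yH_y=H(Z|Y)=I(X;Z|Y)+H(Z|X,Y)$, so $\sum_yw_yu_y$ is the numerator under the root in (2). $\square$

### 5.2 Proof of Theorem 2

**Step 1.** Fix $l\in\mathcal D$. To each $\phi\in\mathcal M_l$ we attach a set $B_\phi$ of bad training sets with $\mathbb P(S\in B_\phi)\le e^{-t_l}$.

- For $l\le D$, it is the set on which (2), with $\gamma=\gamma_l$ and $t=t_l$, fails for some decoder. The probability bound is Theorem 1.
- For $l=D+1$, it is the set on which $\Delta(\phi,s)>\mathcal R(\phi)\sqrt{t_l/(2n)}$. The probability bound is (5) with $k=n$ and $c=\mathcal R(\phi)/n$.

**Step 2.** If $\Delta(s)>U_l(t_l)$, then $s$ is bad for the encoder learned from it. Using $\min(a,b)\le a^{1-\lambda_l}b^{\lambda_l}$ and then (3), we get

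$$
\begin{aligned}
\mathbb P\big(\Delta(S)>U_l(t_l)\big)
&\le\sum_\phi\mathbb P\big(\phi_l^S=\phi,\ S\in B_\phi\big)
\le\sum_\phi\min\{\pi_l(\phi),\,e^{-t_l}\}\\
&\le e^{-\lambda_lt_l}\sum_\phi\pi_l(\phi)^{1-\lambda_l}=\frac{\delta}{|\mathcal D|}.
\end{aligned}\tag{9}
$$

Summing over $l\in\mathcal D$ proves the first inequality of (4).

**Step 3.** It remains to read off the constants. The numerator under the root in $Q_l$ exceeds that in $U_l(t_l)$ by $\ln(4|\mathcal D|/\delta)$ if $l\le D$, and by $\ln(2/\delta)$ if $l=D+1$. Also $G_1^l(\zeta)\ge\gamma_l\mathcal R(f^s)$. Hence $U_l(t_l)\le Q_l$.

For the orders of growth, $G_3^l\le\sqrt{2|\mathcal X||\mathcal Y|}\,\sup\ell$ by Cauchy–Schwarz. There are finitely many sensitivities $c_y(\phi)$, so $G_2^l=\mathcal O(\sqrt{\ln n})$. Since $C_l\le|\mathcal M_l|$ and $H(\phi_l^S|S)\le\log|\mathcal M_l|$, we have $G_4^l=\mathcal O(1)$. Substituting into the formulas of Section 2 gives the stated orders. $\square$

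### 5.3 Proof of Corollary 1

Suppose $\lambda_l>1$, and let $N_l$ be the size of the support of $\pi_l$. Jensen's inequality and (3) give

$$
N_l=\mathbb E\big[\pi_l(\phi_l^S)^{-1}\big]\le\Big(\sum_\phi\pi_l(\phi)^{1-\lambda_l}\Big)^{1/\lambda_l}\le e^{t_l}.
$$

Apply the first inequality of (4) with every such $\lambda_l$ replaced by $1$. The level at layer $l$ becomes $\ln(N_l|\mathcal D|/\delta)\le t_l+\ln(|\mathcal D|/\delta)$. For $l\le D$, the excess is covered by the margin $\ln(4|\mathcal D|/\delta)$ found in Step 3. For $l=D+1$, it is covered by the last term of $\check{\mathcal G}_2^{D+1}$ as specified in the corollary. $\square$

## 6 Related Works

The bound $Q_l$, the nuisance model and the sets $A_y$ are due to Kawaguchi et al. (2023), and we know of no other proof of their theorem. We keep three of their ideas: the use of McDiarmid's inequality in Step 1 of Section 5.1, a cellwise deviation proportional to $\sqrt{P_{yz}}$, and the averaging over labels in (8). The other parts of their proof are replaced as follows.

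| Original argument | Replacement |
|---|---|
| Cardinality of $A_y$ (Lemma 2) | The failure probabilities are bounded by multiples of $p_y(z)$ and summed |
| Four-term decomposition, and concentration on the atypical part (Lemmas 3 and 4, parts of 5 and 6) | The nonnegative training loss on atypical cells is dropped |
| Typical set of encoders, its probability and size, a uniform bound over it, and conditioning (Lemmas 7 and 8, part of 5) | Display (9) |
| A second such argument for the output layer | Display (9) again |

The tools we use are known. Sharing a failure probability according to prior weights is the Occam argument (Blumer et al., 1987; McAllester, 1999). Inequality (6) is a standard Chernoff bound, and Maurer (2003) gives a version for general nonnegative summands. Bounding a minimum by a geometric mean is the usual route to the Chernoff bound in hypothesis testing (Chernoff, 1952).

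The principle behind (9) comes from adaptive data analysis. For $\lambda_l=1$ it is the description-length bound of Dwork et al. (2015). For a deterministic algorithm it coincides with the bound of Esposito et al. (2021, Corollary 1) in terms of Sibson's mutual information, which they derive from Hölder's inequality. Our observation is that, by (3), the constants of Kawaguchi et al. are exactly what this elementary estimate requires.

Among later works, Dong et al. (2024) prove high-probability bounds in terms of loss entropies. Wen et al. (2025) carry the typical-set method to multi-view learning and state their bounds with the Rényi entropy of the encoder. Sefidgaran et al. (2023) use description length instead, and question whether factors such as $G_3^l$ should be regarded as constants. We keep $G_3^l$ unchanged, so our proof does not bear on that question.

## 7 Conclusion

The information bottleneck bound follows from two sums of failure probabilities. The first runs over the cells of a representation and produces $I(X;Z_l^s|Y)$. The second runs over encoders and produces a Rényi entropy, of which $I(\phi_l^S;S)$ is one part. Evaluating these sums directly gives the theorem with fewer steps and fewer terms.

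## Appendix A: On the Base of the Logarithm in $G_4^l$

This appendix is not used in the proofs above. The published constants are

$$
C_l=e^{-\lambda_lH(\phi_l^S)}\sum_\phi\pi_l(\phi)^{1-\lambda_l},\qquad G_4^l=\frac1{\lambda_l}\ln\frac{C_l|\mathcal D|}{\delta}+H(\phi_l^S|S).\tag{10}
$$

The bound multiplies $G_4^l$ by $\ln2$, as it would a quantity in bits, and Lemma 7 of the original paper writes both $\log$ and $\ln$ for this term. We therefore take (1) to be the intended formula. The choice does not affect the orders of growth, but it does affect the explicit inequality.

**Proposition 1.** *With (10) in place of (1), the inequality $\Delta(s)\le\min_{l\in\mathcal D}Q_l$ can fail with probability greater than $\delta$.*

*Proof.* Take $\mathcal D=\{D+1\}$, $\lambda_{D+1}=1$, $\delta=1/4$ and the 0–1 loss. Let $X$ be uniform on $\{0,1\}^N$, let $Y$ be an independent fair bit, and let $f_j(x)$ be the $j$-th coordinate of $x$. If $y_1=0$, the algorithm returns $f_1$. If $y_1=1$, it returns the first minimizer of the training loss among $f_1,\dots,f_N$.

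Let $h$ be the entropy of $f^S$ in nats, so that $I(f^S;S)\ln2=h$. Conditioning on $y_1$ gives $h\le\ln2+\frac12\ln N$. Whether the entropy in (10) is read in bits or in nats, $\ln C_{D+1}\le\ln N-h$. Hence

$$
I(f^S;S)\ln2+\check{\mathcal G}_2^{D+1}\le h+(\ln N-h+\ln4)\ln2+\ln8\le0.85\ln N+4,
$$

and so $2\sqrt n\,Q_{D+1}\le\sqrt{1.7\ln N+8}$.

The losses $\ell(f_j(x_i),y_i)$ are independent fair bits, and they are independent of the labels. By the central limit theorem, $M=2\sqrt n\max_j\Delta(f_j,S)$ converges in law, as $n\to\infty$, to the maximum of $N$ independent standard Gaussians. That maximum divided by $\sqrt{2\ln N}$ tends to $1$ in probability as $N\to\infty$. We can therefore choose $N$, and then $n$, so that

$$
\mathbb P\big(M>\sqrt{1.7\ln N+8}\big)>2/3.
$$

On the independent event $y_1=1$ we have $2\sqrt n\,\Delta(S)=M$. Thus $\Delta(S)>Q_{D+1}$ with probability greater than $1/3>\delta$. $\square$
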